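\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,enumerate}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\begin{document}
\title{How Many Enemies Make the Core of an\\ Additive Hedonic Game Hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Peters showed that deciding non-emptiness of the core or the strict core of an additive hedonic game is $\Sigma_2^p$-complete, even for symmetric games of degree at most 10. We ask how few negative valuations are needed. The theorem remains true if each agent has at most one. If at most $k$ pairs of agents carry a negative valuation, for a constant $k$, both problems are in NP. For $k=1$ the core is never empty but the strict core problem is NP-complete, and for $k\ge2$ both problems are NP-complete. For games in which all negative valuations are $-\infty$, we classify both problems over every hereditary class of enemy graphs: each is trivial, NP-complete or $\Sigma_2^p$-complete, and the last case consists of the classes that contain all matchings. All our hardness results hold for symmetric games with bounded valuations and degree at most 10.
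\end{abstract}

\section{Introduction}

In an additive hedonic game, each agent gives every other agent a numerical value and judges a coalition by the total value of its members. A partition of the agents is in the \emph{core} if no group can break away to the benefit of all its members. It is in the \emph{strict core} if no group can break away so that some member gains and none loses. Either set may be empty.

Woeginger \cite{woeginger} proved that deciding whether the core is non-empty is $\Sigma_2^p$-complete. Peters \cite{peters} extended this to the strict core, and to symmetric games in which every agent has at most 10 non-zero valuations. He attributes the hardness to the large size of blocking coalitions.

His reduction uses a second resource. Its gadgets are kept apart by pairs of \emph{enemies}, who value each other at $-\infty$. There are linearly many such pairs, and one agent may belong to five of them. Some dislike is indispensable, since without negative valuations the grand coalition is stable. We determine how far this resource can be cut back.

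Our first answers apply to arbitrary additive games. Peters's theorem survives, with the same degree bound, when every agent has at most \emph{one} negative valuation. It does not survive a constant bound on the total number of negative valuations, unless $\mathrm{NP}=\Sigma_2^p$: both problems then lie in NP, although blocking coalitions may still be large. However, they remain hard for almost every such bound. A \emph{single} pair of enemies in the whole game makes the strict core problem NP-complete. The core cannot be emptied by one pair, but \emph{two} pairs make it NP-complete as well.

For games whose negative valuations are all $-\infty$, we obtain a complete classification. Fix any class of graphs that is closed under taking induced subgraphs, and require the graph formed by the pairs of enemies to belong to it. Table~\ref{tab:summary} gives the resulting complexity. Here $tK_2$ is the graph consisting of $t$ disjoint edges, $K_3$ is the triangle, and $P_4$ is the path on four vertices. In these games, hardness beyond NP is thus caused by large induced matchings of enemies, and by no other pattern of enmity.

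\begin{table}[ht]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
The class contains & Core & Strict core\\
\midrule
no graph with an edge & never empty & never empty\\
$K_2$, but none of $2K_2$, $K_3$, $P_4$ & never empty & NP-complete\\
one of $2K_2$, $K_3$, $P_4$, but not every $tK_2$ & NP-complete & NP-complete\\
every $tK_2$ & $\Sigma_2^p$-complete & $\Sigma_2^p$-complete\\
\bottomrule\\
\end{tabular}
\caption{Deciding non-emptiness when all negative valuations are $-\infty$ and the enemy graph lies in a given hereditary class (Theorem~\ref{thm:main}).}
\label{tab:summary}
\end{table}

The main difficulty lies in the core with two pairs of enemies. In a game of bounded degree, nearly all agents are far from these four agents, and would be glad to merge into one coalition. Moreover, an agent who already has all her friends never takes part in blocking, so instability does not spread easily. We use the enemies to open a split between two coalitions, and a ladder of positive valuations to force this split through the whole game.

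\section{Preliminaries}

An \emph{additive hedonic game} consists of a finite set $N$ of agents and integers $v_i(j)$ for $i,j\in N$, with $v_i(i)=0$. The utility of $i$ in a coalition $S\ni i$ is $u_i(S)=\sum_{j\in S}v_i(j)$. For a partition $\pi$ of $N$, let $\pi(i)$ be the coalition containing $i$. Agent $i\in S$ \emph{gains} in $S$ if $u_i(S)>u_i(\pi(i))$, and \emph{loses} if $u_i(S)<u_i(\pi(i))$. A non-empty set $S$ \emph{blocks} $\pi$ if all its members gain. It \emph{weakly blocks} $\pi$ if some member gains and none loses. The partition is \emph{core-stable} if no coalition blocks it, and \emph{strict-core-stable} if none weakly blocks it. The problems \textsc{core} and \textsc{strict core} ask whether such a partition exists. Both are in $\Sigma_2^p$.

A game is \emph{symmetric} if $v_i(j)=v_j(i)$ for all $i,j$. We then write $v(i,j)$, and call $i$ and $j$ \emph{friends} if this number is positive. The \emph{degree} of a symmetric game is the largest number of non-zero valuations of an agent. We call a family of games \emph{sparse} if its games are symmetric, have degree at most 10, and have valuations bounded in absolute value by a constant. In our constructions, unspecified valuations are~0.

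A pair $\{i,j\}$ is \emph{negative} if $v_i(j)<0$ or $v_j(i)<0$. We write $v_i(j)=-\infty$ if $-v_i(j)$ exceeds the sum of the positive valuations of $i$. In all our constructions a fixed negative integer will serve. An \emph{enemy game} is an additive game in which every negative valuation is $-\infty$; the two agents in a negative pair are then \emph{enemies}. The \emph{enemy graph} has the negative pairs as edges and their members as vertices, so agents without enemies are not part of it.

A coalition is \emph{peaceful} if it contains no pair of enemies. We use three facts about enemy games throughout. A partition with a coalition that is not peaceful is blocked by a singleton. A partition into peaceful coalitions can be weakly blocked only by a peaceful coalition. Finally, if $i\in S\subseteq S'$ and $S'$ is peaceful, then $u_i(S)\le u_i(S')$.

A class $\mathcal H$ of graphs is \emph{hereditary} if it is closed under isomorphism and under taking induced subgraphs. An \emph{$\mathcal H$-game} is an enemy game whose enemy graph is in $\mathcal H$. We treat this condition as a promise on the input.

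\section{Related Work}

The closest result is that of Peters \cite{peters}, and Section~\ref{sec:sigma} borrows his cycle of clause agents with helpers. Ohta et al.\ \cite{ohta} prove $\Sigma_2^p$-completeness for enemy games with valuations in $\{-\infty,0,1\}$, using games that are neither symmetric nor of bounded degree. Hanaka, K\"ohler and Lampis \cite{hanaka} show that \textsc{core} is $\Sigma_2^p$-complete on graphs of bounded vertex cover number. They also show that it is NP-complete when blocking coalitions have size at most $k$, for fixed $k\ge3$. Their structural restrictions concern the graph of all non-zero valuations. Chen et al.\ \cite{chen} restrict the friendship and enemy graphs under friend-oriented preferences, where enemies only break ties. We know of no earlier hardness result for \textsc{core} or \textsc{strict core} with a bounded number of negative pairs, and of no classification by enemy graphs.

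A set of mutual enemies resembles a set of locations among which the other agents choose. Konishi, Le Breton and Weber \cite{konishi} show that such games with positive externalities have a strong equilibrium when there are two locations. Proposition~\ref{prop:exist} adapts this idea to the core. Rahn and Sch\"afer \cite{rahn} show that strong equilibria of polymatrix coordination games can be verified efficiently, while their existence is NP-complete. In their setting an agent may move to a location without anyone's consent. In ours, a coalition together with a newcomer blocks only if she is liked by all its members, which rarely happens in a sparse game.

The deletion procedure in Lemma~\ref{lem:peel} is standard; see, for example, \cite{chen}. The triangle gadget in Lemma~\ref{lem:trigger} is a variant of the six-agent game with empty core of Aziz, Brandt and Seedig \cite{abs}.

\section{Two Restricted Hard Problems}

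Our NP-hardness proofs start from the following problem.

\medskip\noindent
\textbf{RESTRICTED SET SPLITTING}\\
\textbf{Instance:} A finite set $U$ and subsets $E_1,\dots,E_m\subseteq U$ of size 2 or 3, such that every element lies in at most three of them.\\
\textbf{Question:} Is there a \emph{splitting set}, that is, a set $X\subseteq U$ such that every $E_i$ meets both $X$ and $U\setminus X$?

\begin{proposition}
\textup{RESTRICTED SET SPLITTING} is NP-complete.
\end{proposition}
\begin{proof}
Without the bound on occurrences, the problem is NP-complete \cite{lovasz}. Replace an element $e$ that lies in $d$ sets by a sequence $e_1,\dots,e_{2d-1}$, use $e_{2j-1}$ in its $j$th set, and add the sets $\{e_j,e_{j+1}\}$. The new sets are split exactly when the copies alternate sides, which puts all odd copies on one side.
\end{proof}

For $\Sigma_2^p$-hardness we use a result of Peters, stated here for the negation of his DNF formula.

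\begin{proposition}[{\cite[Proposition 1]{peters}}]\label{prop:qbf}
Let $\psi(x,y)$ be a CNF formula with at most three literals per clause, in which every $x$-literal occurs exactly once and every $y$-literal occurs once or twice. It is $\Sigma_2^p$-complete to decide whether some assignment to the $x$-variables makes $\psi$ unsatisfiable.
\end{proposition}

\section{Upper Bounds for Games with Little Enmity}

We begin with the limits on what any reduction can achieve. The results of this section need neither symmetry nor sparsity.

\begin{lemma}\label{lem:peel}
Given an additive game, a partition $\pi$ and a set $M\subseteq N$, suppose that some $S\subseteq M$ blocks $\pi$ and satisfies $v_i(j)\ge0$ for all $i\in S$ and $j\in M\setminus S$. Then a blocking subset of $M$ can be found in polynomial time. The same holds for weak blocking.
\end{lemma}
\begin{proof}
Start with $M$, and repeatedly delete an agent who does not gain in the current set. While the current set contains $S$, each member of $S$ gets at least as much in it as in $S$. So no member of $S$ is deleted, and the final set blocks. For weak blocking, delete agents who lose. Nobody loses in the final set, it contains $S$, and an agent who gains in $S$ also gains in it.
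\end{proof}

\begin{proposition}\label{prop:np}
For all fixed $k$ and $t$, \textsc{core} and \textsc{strict core} are in NP for
\begin{enumerate}[(a)]
\item additive games with at most $k$ negative pairs, and
\item enemy games whose enemy graph has no induced $tK_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to test a given partition for stability in polynomial time. We first test all singletons. We then run the deletion procedure of Lemma~\ref{lem:peel} on polynomially many sets $M$, and test whether any output (weakly) blocks.

(a) Let $K$ be the set of agents in negative pairs. Try the at most $4^k$ sets $M\supseteq N\setminus K$. For any coalition $S$, the set $M=S\cup(N\setminus K)$ satisfies the condition on valuations in the lemma.

(b) Try all maximal peaceful sets $M$. Each consists of the agents without enemies and a maximal independent set of the enemy graph. An $n$-vertex graph without an induced $tK_2$ has $n^{O(t)}$ maximal independent sets \cite{balas}, and they can be listed in polynomial time per set \cite{tsukiyama}. Since no singleton blocks, every weakly blocking coalition is peaceful, and so lies in one of these sets $M$.
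\end{proof}

\begin{proposition}\label{prop:exist}
A core-stable partition exists, and can be found in polynomial time, in
\begin{enumerate}[(a)]
\item every enemy game whose enemy graph is complete bipartite, and
\item every additive game with at most one negative pair.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $L$ and $R$ be the sides of the enemy graph. Start with $A=N\setminus R$ and $B=R$. While some $S\subseteq N\setminus L$ blocks $\{A,B\}$, move the agents of $S\cap A$ to $B$. Lemma~\ref{lem:peel} finds such a set if there is one. Both coalitions stay peaceful. Since a subset of $B$ cannot block, every step enlarges $B$, so there are at most $|N|$ steps.

Suppose that $S$ blocks the final partition. Then $S$ meets $L$, so it avoids $R$ and was initially contained in $A$. It is not contained in the final $A$, since then nobody would gain. Consider the first step that moved some agent $i\in S$. Let $A'$ be the set $A$ just before this step, and let $S'$ be the blocking coalition used in it. Then $S\subseteq A'$, and $S'$ is contained in the final $B$. Hence $u_i(S)\le u_i(A')<u_i(S')\le u_i(B)$, a contradiction.

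(b) Without negative pairs, $\{N\}$ is stable. Let $\{s,t\}$ be the only negative pair. Only $s$ and $t$ can gain relative to $\{N\}$, and neither gains in $\{s,t\}$. So $\{N\}$ is core-stable unless one of them, say $s$, has $u_s(N)<0$. In that case $v_s(t)=-\infty$. A coalition containing both agents can then neither belong to a stable partition nor block one that gives everyone non-negative utility. We may therefore set $v_t(s)=-\infty$ and apply (a).
\end{proof}

\section{Strict Core with One Pair of Enemies}

Proposition~\ref{prop:exist} has no analogue for the strict core. An agent who is indifferent between two coalitions is a source of instability, and such agents can express constraints.

\begin{theorem}\label{thm:strict}
\textsc{strict core} is NP-complete for sparse enemy games with exactly one pair of enemies.
\end{theorem}
\begin{proof}
Membership follows from Proposition~\ref{prop:np}. We reduce from RESTRICTED SET SPLITTING. Let $w_1,\dots,w_r$ list all elements and all sets of the instance. The game consists of the following.
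\begin{itemize}
\item Two chains $a_0,\dots,a_{2r}$ and $b_0,\dots,b_{2r}$, in which consecutive agents value each other at 5. The only enemies are $a_0$ and $b_0$.
\item For each $j$, agents $w_j^A$ and $w_j^B$. The values $v(w_j^A,a_{2j})$ and $v(w_j^B,b_{2j})$ are 4 if $w_j$ is an element, and $|w_j|$ if it is a set.
\item For each element $e$, the value $v(e^A,e^B)=8$.
\item For each set $E$ and each $e\in E$, the values $v(E^A,e^A)=v(E^B,e^B)=1$.
\end{itemize}
The degree is at most 5. We claim that a strict-core-stable partition exists if and only if a splitting set does.

$\impliedby$: Let $X$ be a splitting set. Let $A$ consist of all $a_j$, all agents $E^A$, and both agents of each element in $X$. Let $B$ consist of the remaining agents. Suppose that $S$ weakly blocks $\{A,B\}$. As $S$ is peaceful, we may assume by symmetry that $b_0\notin S$.

Without $b_{j-1}$, agent $b_j$ gives up 5 and recovers at most 4. By induction, no $b_j$ is in $S$. An agent $E^B$ has at least $|E|+1$ in $B$ and could get at most $|E|$ in $S$, so she is not in $S$. For $e\notin X$, agent $e^B$ has at least 12 and could get at most 11, so $e^B\notin S$. Then $e^A$, who has at least 8 and could get at most 7, is not in $S$ either. Thus $S\subseteq A$, and nobody gains, a contradiction.

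$\implies$: Let $\pi$ be strict-core-stable. A coalition containing neither $a_0$ nor $b_0$ would have a member with a friend in another coalition, and the union of the two would weakly block. So $\pi=\{A,B\}$ with $a_0\in A$ and $b_0\in B$. No agent other than $a_0,b_0$ can assign the same total value to $A$ and to $B$. Otherwise she has a friend in the coalition to which she does not belong, and adding her to it gives a weakly blocking coalition.

Applied to the chain agents of odd index, this shows that $a_{2j}\in A$ and $b_{2j}\in B$ for all $j$. The agents $e^A$ and $e^B$ are together, since otherwise each has at most 7 and the pair blocks. Let $X$ be the set of elements whose agents are in $A$. If a set $E$ missed $X$, then $E^A$ would value both coalitions at $|E|$. If $E\subseteq X$, the same would hold for $E^B$. So $X$ is a splitting set.
\end{proof}

\section{Core with Two or Three Pairs of Enemies}

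For the core we need a small game that is on the verge of instability. A \emph{trigger} is a symmetric enemy game $\Gamma$ with a partition $\sigma$ into peaceful coalitions, two distinct coalitions $A,B\in\sigma$ of size at most 4, and a peaceful coalition $T$ with $T\cap A=\{p\}$ and $T\cap B=\{q\}$, such that:
\begin{enumerate}[(T1)]
\item every partition other than $\sigma$ is blocked;
\item relative to $\sigma$, the only coalitions in which nobody loses are $T$ and the coalitions of $\sigma$;
\item relative to $\sigma$, agent $p$ is indifferent in $T$ and all other members of $T$ gain.
\end{enumerate}

\begin{lemma}\label{lem:trigger}
There are six-agent triggers with enemy graph $2K_2$ and with enemy graph $K_3$.
\end{lemma}
\begin{proof}
\emph{Two disjoint pairs.} The agents are $s,t,s',t',x,y$, and the pairs of enemies are $\{s,t\}$ and $\{s',t'\}$. The positive valuations are
\[
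\begin{array}{c|cccc}
 &\ s\ &\ t\ &\ s'\ &\ t'\ \\\hline
x&1&3&4&1\\
y&9&6&1&3
\end{array}
\qquad v(x,y)=4,\quad v(s,s')=v(t,t')=1,\quad v(s',t)=6.
\]
Let $A=\{s,s',x,y\}$, $B=\{t,t'\}$, $\sigma=\{A,B\}$ and $T=\{s',t\}$, so that $p=s'$ and $q=t$. In $\sigma$, the agents $s,s',x,y,t,t'$ have utilities $11,6,9,14,1,1$. Both members of $T$ get 6 in $T$, which gives (T3).

To reach 9, agent $x$ needs $y$ and $s'$. To reach 14, agent $y$ needs $x$ and $s$. So a coalition in which nobody loses and which contains $x$ or $y$ equals $A$. Any other such coalition omits $s$. It equals $T$ if it contains $s'$, and $B$ otherwise. This gives (T2).

For (T1), take a partition into peaceful coalitions. As there are only two pairs of enemies, its coalitions can be merged into two peaceful ones. Merging lowers no utility, so any coalition that blocks the result also blocks the original partition. There are eight possible results. The seven other than $\sigma$ are blocked as follows, with utilities listed in the order in which the blocking agents are written.
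\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
\text{partition}&\text{blocked by}&\text{before}&\text{after}\\
\midrule
ss'x\mid tt'y & ss'xy & 2,5,5,9 & 11,6,9,14\\
ss'y\mid tt'x & ss'xy & 10,2,4,10 & 11,6,9,14\\
ss'\mid tt'xy & ss'xy & 1,1,8,13 & 11,6,9,14\\
st'xy\mid ts' & ts'x & 6,6,6 & 9,10,7\\
st'x\mid ts'y & st'y & 1,1,7 & 9,3,12\\
st'\mid ts'xy & st'y & 0,0,11 & 9,3,12\\
st'y\mid ts'x & tt'xy & 9,3,7,12 & 10,5,8,13\\
\bottomrule
\end{array}
\]
If the result is $\sigma$ but the original partition is not, then the original divides $A$ or $B$. That coalition blocks, since its members are pairwise friends.

\smallskip
\emph{A triangle.} The agents are $x_1,x_2,x_3$ and the mutual enemies $s_1,s_2,s_3$, with indices modulo 3. Set $v(x_i,x_j)=2$ for $i\ne j$, and
\[
v(x_i,s_i)=5,\qquad v(x_1,s_3)=v(x_2,s_1)=4,\qquad v(x_3,s_2)=3.
\]
Write $D_i=\{s_i,x_i,x_{i+1}\}$. Let $A=\{s_3,x_3\}$, $B=D_1$, $\sigma=\{A,B,\{s_2\}\}$ and $T=D_2$, so that $p=x_3$ and $q=x_2$. In $\sigma$, the agents $x_1,x_2,x_3,s_1,s_2,s_3$ have utilities $7,6,5,9,0,5$. In $T$, the agents $x_2,x_3,s_2$ get $7,5,8$, which gives (T3).

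A peaceful coalition in which every $x_j$ present gets at least 5 has the form $\{s_i\}$, $\{s_i,x_i\}$ or $D_i$. Comparing these nine coalitions with $\sigma$ gives (T2). In a core-stable partition every $x_i$ gets at least 5, since otherwise $\{s_i,x_i\}$ blocks. So such a partition either consists of the three pairs $\{s_i,x_i\}$, or has the form $\sigma_i=\{D_i,\{s_{i+2},x_{i+2}\},\{s_{i+1}\}\}$. The partition into pairs and $\sigma_3$ are blocked by $D_1$, and $\sigma_2$ is blocked by $D_3$. As $\sigma_1=\sigma$, this gives (T1).
\end{proof}

\begin{theorem}\label{thm:core}
\textsc{core} is NP-complete for sparse enemy games with enemy graph $2K_2$, and for sparse enemy games with enemy graph $K_3$.
\end{theorem}
\begin{proof}
Membership follows from Proposition~\ref{prop:np}. We reduce from RESTRICTED SET SPLITTING. Take the appropriate trigger $\Gamma$ from Lemma~\ref{lem:trigger}, multiply its valuations by 40, and then add 13 to $v(p,q)$. Enemies keep the value $-\infty$. We add the following agents, none of whom has an enemy.
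\begin{itemize}
\item Agent $a_0$ values $p$ at 13, the other members of $A$ at 1, and $q$ at $|A|+5$. Agent $b_0$ values $q$ at 13, the other members of $B$ at 1, and $p$ at $|B|+5$.
\item For $1\le i\le m+1$, \emph{level} $i$ consists of agents $a_i,a_i',b_i,b_i'$, with
\[v(a_{i-1},a_i)=v(a_{i-1},a_i')=v(b_{i-1},b_i)=v(b_{i-1},b_i')=3.\]
For $1\le i\le m$ we also set $v(a_i,b_i')=v(b_i,a_i')=7$.
\item Each element $e\in U$ is an agent and has a partner $e'$, with $v(e,e')=6$. If $e\in E_i$, then $v(a_i,e)=v(b_i,e)=1$.
\end{itemize}
All valuations are symmetric, and the degree is at most 7. The values added after scaling contribute at most $13+13+9<40$ to the utility of any agent of $\Gamma$. Hence if she strictly prefers one peaceful coalition to another in $\Gamma$, she still does so after any new agents are added to either.

The idea is that $a_i$ is tempted by $b_i'$, who is on the other side of the split. She resists only if $a_{i+1}$, $a_{i+1}'$ and an element of $E_i$ are on her own side. If she gives in, then so do $a_{i-1},\dots,a_0$, and finally $p$. We show that a core-stable partition exists if and only if a splitting set does.

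\smallskip
$\impliedby$: Let $X$ be a splitting set. Extend $\sigma$ to a partition $\pi$ as follows. Add to $A$ all agents $a_i$ and $a_i'$, and the elements of $X$ with their partners. Add all other new agents to $B$. Suppose that $S$ blocks $\pi$.

The partners and the agents of level $m+1$ have all their friends, so they are not in $S$. An element has at least 6, and gets at most 6 without her partner, so no element is in $S$. Now let $1\le i\le m$ and suppose that $S$ avoids level $i+1$. Since $X$ splits $E_i$, each of $a_i,b_i$ has at least $9+1$ in $\pi$, and could get at most $3+7$ in $S$. So neither is in $S$. Then $a_i'$ and $b_i'$ cannot exceed their present utility of 3, and $S$ avoids level $i$. By downward induction, $S$ consists of agents of $\Gamma$ and possibly $a_0,b_0$.

By (T2), the part of $S$ in $\Gamma$ is empty, a coalition of $\sigma$, or $T$. Agent $a_0$ has $13+(|A|-1)+6=|A|+18$ in $\pi$. She values $A$ at $|A|+12$, $B$ at $|A|+5$, $T$ at $|A|+18$, and any other coalition of $\sigma$ at 0. So $a_0\notin S$, and likewise $b_0\notin S$. A coalition of $\sigma$ lies inside a coalition of $\pi$ and cannot block. This leaves $S=T$. But $p$ does not gain in $T$: she is indifferent in $\Gamma$, and she exchanges the 13 from $a_0$ for the 13 added to $v(p,q)$. Hence $\pi$ is core-stable.

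\smallskip
$\implies$: Let $\pi$ be core-stable. By (T1), it induces $\sigma$ on the agents of $\Gamma$. Let $\hat A\supseteq A$ and $\hat B\supseteq B$ be the corresponding coalitions of $\pi$.

We first show that $a_0\in\hat A$. Otherwise $A\cup\{a_0\}$ blocks. Indeed, $a_0$ moves from at most $|A|+5+6$ to $|A|+12$. Agent $p$ obtains 13 from $a_0$ and gives up at most 9 from $b_0$. The other members of $A$ gain 1. In the same way, $b_0\in\hat B$.

For $0\le i\le m$, call $a_i$ \emph{satisfied} if $a_{i+1},a_{i+1}'\in\hat A$ and, in case $i\ge1$, the set $E_i$ meets $\hat A$. Define this for $b_i$ in the same way, using $\hat B$. Suppose that some $a_i$ or $b_i$ is not satisfied, and take $i$ minimal. We treat the case of $a_i$; for $b_i$, exchange the letters $a,A$ with $b,B$. By minimality, $a_j\in\hat A$ and $b_j'\in\hat B$ for $1\le j\le i$. We check that every member of
\[S=T\cup\{a_0,\dots,a_i\}\cup\{b_1',\dots,b_i'\}\]
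gains.
\begin{itemize}
\item Each $b_j'$ has at most 3 in $\pi$ and gets 7 in $S$.
\item For $1\le j<i$, agent $a_j$ has at most $9+3$ and gets $3+3+7$.
\item If $i\ge1$, then $a_i$ lacks $b_i'$. She also lacks either a friend of value 3 or all of $E_i$. So she has at most 9, and she gets $3+7$.
\item If $i\ge1$, then $a_0$ has $|A|+18$ and gets $|A|+21$. If $i=0$, she has at most $|A|+15$ and gets $|A|+18$.
\item Beyond her scaled utility from $\Gamma$, which is the same in $\sigma$ and $T$, agent $p$ has 13 in $\pi$. In $S$ she gets the 13 added to $v(p,q)$, and a positive amount from whichever of $a_0,b_0$ is in $S$.
\item The other members of $T$ gain by (T3).
\end{itemize}
This contradicts stability. So all $a_i$ and $b_i$ with $i\le m$ are satisfied, and $U\cap\hat A$ is a splitting set.
\end{proof}

\section{Core and Strict Core with One Enemy per Agent}\label{sec:sigma}

An agent with several enemies can be replaced by a group of inseparable copies who share the enemies among them. Let $G$ be a symmetric enemy game, let $d\ge2$, and let $W$ exceed the sum of the positive valuations of every agent. A \emph{$d$-fold copy} of $G$ has agents $(i,r)$ for $i\in N$ and $1\le r\le d$. Copies of the same agent value each other at $W$. If $i$ and $j$ are friends, then $(i,r)$ and $(j,r)$ value each other at $v(i,j)$, for every $r$. For each pair of enemies $\{i,j\}$, we choose one copy of $i$ and one copy of $j$ and make them enemies.

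\begin{lemma}\label{lem:copy}
A $d$-fold copy of $G$ has a core-stable partition if and only if $G$ does. The same holds for strict-core-stable partitions.
\end{lemma}
\begin{proof}
Call a coalition \emph{whole} if it has the form $S\times\{1,\dots,d\}$. It is peaceful exactly when $S$ is, and then $(i,r)$ gets $(d-1)W+u_i(S)$ in it. An agent who lacks one of her fellow copies gets less than $(d-1)W$. So in a core-stable partition all coalitions are whole, since the copies of a divided agent would block. Also, a partition into whole peaceful coalitions can be weakly blocked only by a whole coalition. Hence the stable partitions of the two games correspond to each other, for both notions of stability.
\end{proof}

\begin{theorem}\label{thm:sigma}
\textsc{core} and \textsc{strict core} are $\Sigma_2^p$-complete for sparse enemy games in which every agent has at most one enemy.
\end{theorem}
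\begin{proof}
We prove hardness for symmetric enemy games with bounded valuations in which every agent has at most six friends and at most four enemies. This suffices. Take a 4-fold copy in which the enemies of each agent are assigned to different copies of her. Every agent then has at most one enemy, the degree is at most $6+3+1=10$, and Lemma~\ref{lem:copy} applies.

Let $\psi$ be as in Proposition~\ref{prop:qbf}, with $m$ clauses. The agents are as follows.
\begin{itemize}
\item There is one agent for each literal. Complementary literals are enemies.
\item There are agents $z_1,\dots,z_5$, with $v(z_j,z_{j+1})=j+2$ for $j\le4$. For $j\le3$, the agents $z_j$ and $z_{j+2}$ are enemies.
\item There are \emph{ring agents} $c_1,\dots,c_{m+2}$, indexed cyclically, with $v(c_k,c_{k+1})=7$. For $k\le m$, the \emph{inputs} of $c_k$ are the literals of the $k$th clause, each of value 2. The input of $c_{m+1}$ is $z_1$, of value 2, and the input of $c_{m+2}$ is $z_5$, of value 7. The pairs $\{z_2,c_{m+1}\}$ and $\{z_4,c_{m+2}\}$ are enemies.
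\item Each $c_k$ has a \emph{helper} $c_k'$, with $v(c_k,c_k')=15$. The helper is an enemy of $c_{k+1}$ and of the inputs of $c_k$.
\item Each variable $x_i$ has agents $g_i,h_i$, with
\[v(g_i,h_i)=3,\quad v(g_i,x_i)=v(h_i,\overline x_i)=2,\quad v(g_i,\overline x_i)=v(h_i,x_i)=1.\]
Agent $g_i$ is an enemy of the ring agents that have $x_i$ or $\overline x_i$ as an input.
\end{itemize}
The bounds on friends and enemies hold by inspection.

\smallskip\noindent
\textbf{Claim.} Let $S$ be a peaceful coalition in which every ring agent present gets at least 15. Then either
\begin{enumerate}[(a)]
\item every ring agent in $S$ has her helper as her only friend in $S$, or
\item $S$ contains all ring agents and an input of each.
\end{enumerate}
Suppose that some $c_k$ is in $S$ without her helper. To reach 15 she needs both ring neighbours and an input. As $c_{k-1}'$ is an enemy of $c_k$, agent $c_{k-1}$ is also in $S$ without her helper. Going round the ring gives (b). Otherwise every ring agent in $S$ has her helper. Then $S$ contains no input of such an agent and no two consecutive ring agents, which gives (a). This proves the claim.

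\smallskip
We prove the equivalence of three statements.
\begin{enumerate}[(i)]
\item Some assignment to the $x$-variables makes $\psi$ unsatisfiable.
\item The strict core is non-empty.
\item The core is non-empty.
\end{enumerate}

(i) $\Rightarrow$ (ii): Fix such an assignment. Let $\pi$ contain the pairs $\{c_k,c_k'\}$, $\{z_2,z_3\}$ and $\{z_4,z_5\}$, and for each $i$ the triple formed by $g_i$, $h_i$ and the false one of $x_i,\overline x_i$. All other agents are alone. Suppose that $S$ weakly blocks $\pi$, so that the claim applies to $S$.

The agents $g_i,h_i$ have utilities 4 and 5 in some order. If one of them is in $S$, she needs the other, and the one with utility 5 needs the false literal. In that case the true literal is not in $S$, and neither $g_i$ nor $h_i$ gains.

In case (b), $S$ contains an enemy of each $g_i$, and so it contains no $g_i$ or $h_i$. A false $x$-literal has 3 in $\pi$ and would get 2 in $S$, so she is not in $S$. The literals in $S$ are therefore consistent with each other and with our assignment, and they satisfy every clause. This contradicts the choice of the assignment.

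In case (a), no ring agent or helper gains, and no input has a ring agent as a friend in $S$. So the $y$-literals and true $x$-literals get 0, and the false $x$-literals get at most 3. If $z_4\in S$, she needs $z_5$, which excludes $z_3$. If $z_2\in S$, she needs $z_3$, which excludes $z_1$. Thus no $z_j$ acquires a new friend. Nobody gains, a contradiction.

\smallskip
(ii) $\Rightarrow$ (iii): Every blocking coalition is weakly blocking.

\smallskip
(iii) $\Rightarrow$ (i): Let $\pi$ be core-stable. Every ring agent has at least 15, since otherwise she blocks with her helper. So the claim applies to all coalitions of $\pi$.

Suppose that one of them is of type (b). It contains $z_1$ and $z_5$, but not $z_2$ or $z_4$. So $z_1$ has utility 2. As $\{z_1,z_2\}$ does not block, $z_2$ is with $z_3$. Then $z_3$ has 4 and $z_4$ has 0, and $\{z_3,z_4\}$ blocks. Hence all coalitions are of type (a).

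It follows that $z_4$ is with $z_5$, since otherwise this pair blocks. So $z_3$ is not with $z_4$, and for the same reason $z_2$ is with $z_3$. Thus $z_1$ has 0 and $z_5$ has 6. The ring agents have 15 and the $y$-literals have 0. The agents $g_i$ and $h_i$ are together, since otherwise each has at most 2 and they block. At least one of $x_i,\overline x_i$ is not with them and has utility 0. Choose such a literal and make it true.

Suppose that some assignment to the $y$-variables now satisfies $\psi$. Let $S$ consist of all ring agents, $z_1$, $z_5$ and all true literals. This coalition is peaceful. In it, the ring agents get at least 16, agent $z_5$ gets 7, and the other members get at least 2. So $S$ blocks $\pi$, a contradiction.
\end{proof}

\section{Core and Strict Core for All Hereditary Classes}

The preceding results cover every case of Table~\ref{tab:summary}.

\begin{theorem}\label{thm:main}
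Let $\mathcal H$ be a hereditary class of graphs. For $\mathcal H$-games, the following hold.
\begin{enumerate}[(a)]
\item If $K_2\notin\mathcal H$, the core and the strict core are always non-empty.
\item If $\mathcal H$ contains $K_2$ but none of $2K_2$, $K_3$, $P_4$, then a core-stable partition always exists and can be found in polynomial time, and \textsc{strict core} is NP-complete.
\item If $\mathcal H$ contains one of $2K_2$, $K_3$, $P_4$ but omits some $tK_2$, then \textsc{core} and \textsc{strict core} are NP-complete.
\item If $\mathcal H$ contains every $tK_2$, both problems are $\Sigma_2^p$-complete.
\end{enumerate}
All hardness statements hold for sparse $\mathcal H$-games.
\end{theorem}
\begin{proof}
In case (a) there are no negative valuations, and $\{N\}$ gives everyone her largest possible utility. Case (d) is Theorem~\ref{thm:sigma}. In cases (b) and (c), both problems are in NP by Proposition~\ref{prop:np}, and \textsc{strict core} is NP-hard by Theorem~\ref{thm:strict}.

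For the core in case (b), let $H$ be an enemy graph with at least one edge. It has no isolated vertices and no induced $2K_2$, so it is connected. A shortest odd cycle would be a triangle or contain an induced $P_4$, so $H$ is bipartite. A shortest path between non-adjacent vertices on opposite sides would contain an induced $P_4$. So $H$ is complete bipartite, and Proposition~\ref{prop:exist} applies.

For the core in case (c), Theorem~\ref{thm:core} deals with $2K_2$ and $K_3$. For $P_4$, take the game built there for $K_3$, and form a 2-fold copy whose enemy graph is the path
\[(s_2,1),\ (s_1,1),\ (s_3,1),\ (s_2,2).\]
Its degree is at most 8, and hardness follows from Lemma~\ref{lem:copy}.
\end{proof}

Parts (a) of Proposition~\ref{prop:np} and (b) of Proposition~\ref{prop:exist} allow negative valuations of any size. Together with Theorems~\ref{thm:strict} and~\ref{thm:core}, they settle every constant bound on the number of negative pairs.

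\begin{corollary}
Consider additive games with at most $k$ negative pairs, where $k$ is fixed. For $k\ge1$, \textsc{strict core} is NP-complete. For $k\le1$ the core is always non-empty, and for $k\ge2$, \textsc{core} is NP-complete. Hardness holds for sparse games.
\end{corollary}

\section{Conclusions and Open Problems}

One enemy per agent is enough for the $\Sigma_2^p$-hardness of the core and the strict core in sparse games. A constant number of negative pairs is not enough, unless $\mathrm{NP}=\Sigma_2^p$. The smallest number that gives NP-hardness is one for the strict core and two for the core. For enemy games, our classification refines the explanation of hardness by large blocking coalitions: such coalitions can be found efficiently as long as the induced matchings of the enemy graph have bounded size.

Theorem~\ref{thm:main} assumes that every negative valuation is $-\infty$. If agents can tolerate some of those they dislike, blocking coalitions need not be independent sets, and the proof of Proposition~\ref{prop:np}(b) breaks down. We leave open the classification for arbitrary negative valuations when the number of negative pairs is unbounded.

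Our reductions also use several different positive values. Does a constant number of pairs of enemies still give NP-hardness when all valuations lie in $\{-\infty,0,1\}$, as in the games of Ohta et al.\ \cite{ohta}? If so, are the thresholds still one and two?

\end{document}
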